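\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\var}{{\rm var}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\stp}{\stackrel{P}{\rightarrow}}
\newcommand{\std}{\stackrel{d}{\rightarrow}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\dbl}{d_{\rm BL}}
\newcommand{\law}{{\mathcal L}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\bl}{{\bf l}}

\begin{document}
\title[The bootstrapped extremogram]{The Stationary Bootstrap for the Extremogram at All Block Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Davis, Mikosch and Cribben \cite{DMC} showed that the stationary bootstrap is consistent for counts of extreme events and their ratios if the mean block length $1/p$ diverges more slowly than the square root of the number $n/m$ of extremes. We determine the exact range of admissible block lengths. The conditions $p\to0$ and $np\to\infty$ are sufficient, and for the count of an event that occurs in clusters they are also necessary. The approximation is uniform in $p$, so the block length may depend on the data in any way. We use a weaker mixing condition, which is sharp among polynomial rates, and for the tail dependence extremogram we allow an empirical threshold. We also show that recomputing a non-vanishing extremogram from the resampled series is consistent only if $np^2/m\to0$, the opposite of the condition in \cite{DMC}. An explicit recentering removes this restriction.

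\section{Introduction}

Large losses and severe weather events tend to arrive in clusters. The extremogram of Davis and Mikosch \cite{DM} describes this clustering lag by lag. If $(X_t)$ is a strictly stationary $\bbr^d$-valued sequence and $A,B$ are bounded away from zero, it is the limit $\rho_{A,B}(h)$, as $m\to\infty$, of the {\em pre-asymptotic extremogram}
\[
\rho_{A,B:m}(h)=P(a_m^{-1}X_h\in B\mid a_m^{-1}X_0\in A),\qquad h\ge0 .
\]
Here $a_m$ is a level exceeded by $|X_0|$ with probability of order $1/m$. With $I_t(D)=I_{\{a_m^{-1}X_t\in D\}}$, its estimator is
\begin{equation}\label{eq:sext}
\wh\rho(h)=\frac{\sum_{t=1}^{n-h}I_t(A)I_{t+h}(B)}{\sum_{t=1}^nI_t(A)} .
\end{equation}
Throughout, $m=m_n\to\infty$ and
\[
\kappa=\kappa_n=(n/m)^{1/2}\to\infty .
\]
Under mixing conditions $\kappa(\wh\rho(h)-\rho_{A,B:m}(h))$ is asymptotically normal, with a variance that involves the extremal dependence at all lags.

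Davis, Mikosch and Cribben \cite{DMC} approximate this distribution by the stationary bootstrap of Politis and Romano \cite{PR}, whose blocks have geometric lengths with mean $1/p$. Their Theorems 3.1 and 3.2 assume a mixing condition (M), recalled below, the central limit theorem for the estimator itself, and
\begin{equation}\label{eq:old}
\sum_{h\ge1}h\alpha_h<\infty,\qquad p\to0,\qquad np^2/m\to\infty,
\end{equation}
where $(\alpha_h)$ are the strong mixing coefficients. Three questions remain.
\begin{enumerate}
\item[(i)] How long may the blocks be? Condition \eqref{eq:old} says that $1/p=o(\kappa)$. In the intraday example of \cite{DMC}, $\kappa$ is below 20, whereas mean block lengths between 50 and 200 are used.
\item[(ii)] May $p$ be chosen after looking at the data?
\item[(iii)] Does it matter whether one resamples the products in \eqref{eq:sext} or the series $(X_t)$?
\end{enumerate}

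This paper answers all three. We find the Gaussian approximation to the bootstrap law simultaneously for all $p\in[\lambda_n/n,1]$, where $\lambda_n\to\infty$ arbitrarily slowly. This yields a necessary and sufficient condition for consistency with an arbitrary data-dependent $p$, in which the threshold plays no role. We assume neither the summability in \eqref{eq:old} nor a central limit theorem, and we weaken (M). The answer to (iii) is yes. Under \eqref{eq:old}, resampling the series gives intervals whose coverage tends to zero at every positive lag where the extremogram is positive, unless the replicates are recentered.

The stationary bootstrap for extremes was carried over to the integrated periodogram by Mikosch and Zhao \cite{MZ}, who retain the summability in \eqref{eq:old}, and to random fields by Niu et al.\ \cite{Niu}, with a block length tied to the threshold. The closest alternative is the multiplier block bootstrap of Drees \cite{Drees}; see also Davis et al.\ \cite{DDSW}, Drees and Kne\v zevi\'c \cite{DK} and Jentsch and Kulik \cite{JK}. That theory covers infinite families of sets and unbounded summands, which we do not consider, but it uses absolute regularity and deterministic blocks of length $o(m)$. For ordinary sample means, block bootstrap consistency under very weak conditions is due to Radulovi\'c \cite{Rad} and Calhoun \cite{Cal}. Those results do not apply here, because the standardized indicators $m^{1/2}I_t(D)$ form a triangular array whose squares are not uniformly integrable.

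The condition $np^2/m\to\infty$ arises in \cite{DMC} from a mean square bound for the bootstrap variance. We work with first moments instead. An exact recursion expresses the effect of doubling the block length through products of {\em separated} block sums, and a coupling bounds these products by quantities that are summable over all doublings.

Section~\ref{sec:rv} states the assumptions and Section~\ref{sec:bs} the main results. Section~\ref{sec:ex} gives examples, including the sharpness of the mixing rate. Empirical thresholds and other block schemes are treated in Section~\ref{sec:further}. All proofs are in the Appendix.

\section{Preliminaries on Regular Variation and Mixing}\label{sec:rv}

We call the strictly stationary sequence $(X_t)$ {\em regularly varying} if there are $a_m\to\infty$ and non-null Radon measures $\mu_h$, homogeneous of some order $-\theta<0$ and without mass at infinity, such that
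\begin{equation}\label{eq:rv}
m\,P\big(a_m^{-1}(X_1,\ldots,X_h)\in\cdot\big)\to\mu_h,\qquad h\ge1,
\end{equation}
vaguely on $\ov\bbr^{dh}\setminus\{0\}$. Write $\mu=\mu_1$. A Borel set $D\subset\bbr^d$ is called {\em regular} if it is bounded away from zero and $\mu(\partial D)=0$. For regular $D,D'$, the set $D\times\bbr^{d(h-1)}\times D'$ is a $\mu_{h+1}$-continuity set, so $mE[I_0(D)I_h(D')]$ converges.

Let $\alpha(\mathcal A,\mathcal B)=\sup|P(E\cap E')-P(E)P(E')|$, the supremum being over $E\in\mathcal A$ and $E'\in\mathcal B$, and let $\alpha_h=\alpha(\sigma(X_t,t\le0),\sigma(X_t,t\ge h))$. Our dependence condition is the following.
\begin{enumerate}
\item[(W)] There are integers $s_n\to\infty$ and $r_n$ with $s_n/r_n\to0$ and $r_n/m\to0$ such that
\begin{equation}\label{eq:W1}
\Delta_n=\sum_{h\ge s_n}\alpha_h\min(m,\,n/h^2)\to0
\end{equation}
and, for every $\epsilon>0$,
\begin{equation}\label{eq:W2}
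\lim_{j\to\infty}\limsup_{n\to\infty}\ m\sum_{h=j}^{r_n}P(|X_0|>\epsilon a_m,\,|X_h|>\epsilon a_m)=0 .
\end{equation}
\end{enumerate}

Condition (M) of \cite{DM,DMC} requires $m\sum_{h\ge r_n'}\alpha_h\to0$, together with \eqref{eq:W2} for $r_n'$, for some $r_n'\to\infty$ with $r_n'=o(m)$.\footnote{In the arXiv version of \cite{DMC} the sum in \eqref{eq:W2} is printed with upper limit $\infty$. We use the intended form, (3.3) in \cite{DM}.} It implies (W) with $s_n=r_n'$ and $r_n=\lceil(s_nm)^{1/2}\rceil$, because each additional probability in \eqref{eq:W2} is at most $O(m^{-2})+\alpha_h$. Thus (W) holds in the GARCH and stochastic volatility examples for which (M) is verified in \cite{DM}.

For multiplier bootstraps one customarily assumes $(n/r_n)\alpha_{\ell_n}\to0$ for some $\ell_n=o(r_n)$, in the stronger version for absolute regularity. This also implies \eqref{eq:W1}: use $\Delta_n\le2n\alpha_{s_n}/s_n$ and let $s_n/r_n$ tend to zero slowly. Unlike (M), condition (W) does not force $(\alpha_h)$ to be summable.

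\section{Bootstrapping the Sample Extremogram}\label{sec:bs}

\subsection{The resampling scheme}
The following description of the stationary bootstrap is equivalent to the usual one. Fix $p\in(0,1]$. Cut $\{1,\ldots,n\}$ between $t$ and $t+1$ with probability $p$, independently for $t=1,\ldots,n-1$. This gives blocks with lengths $\bl=(l_1,\ldots,l_N)$. Independently, draw $K_1,K_2,\ldots$ iid uniform on $\{1,\ldots,n\}$. If $t$ is the $j$th point of the $i$th block, put $\iota(t)=K_i+j-1$ modulo $n$. The replicate of a sample $Y_1,\ldots,Y_n$ is $Y_t^*=Y_{\iota(t)}$.

We write $P_p^*$, $E_p^*$, $\cov_p^*$ and $\law_p^*$ for probability, expectation, covariance matrix and law given the data. A {\em selector} is any statistic $\wh p=\wh p_n$ with values in $(0,1]$; it may be deterministic. Laws are compared in the bounded Lipschitz metric $\dbl$, and $0/0=0$.

\subsection{Main results}
For regular sets $D_1,\ldots,D_k$ let $I_t=(I_t(D_1),\ldots,I_t(D_k))'$ and
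\begin{gather*}
\wh P_m=\frac mn\sum_{t=1}^nI_t,\qquad \wh P_m^*=\frac mn\sum_{t=1}^nI_{\iota(t)},\\
Z_n=\kappa(\wh P_m-E\wh P_m),\qquad Z_n^*=\kappa(\wh P_m^*-\wh P_m).
\end{gather*}
The matrices $\Gamma_h=\lim_m mE[I_0I_h']$, $h\in\bbz$, form a covariance function, which is absolutely summable by \eqref{eq:W2}. Hence
\[
\Sigma_p=\sum_{h\in\bbz}(1-p)^{|h|}\,\Gamma_h,\qquad 0\le p\le1,
\]
is non-negative definite and continuous in $p$.

\begin{theorem}\label{thm:1}
Let $(X_t)$ be regularly varying and satisfy {\rm (W)}, and let $D_1,\ldots,D_k$ be regular. Then $Z_n\std N(0,\Sigma_0)$, and the following hold.
\begin{enumerate}
\item For every sequence $\lambda_n\to\infty$ with $\lambda_n\le n$,
\begin{align}
\sup_{\lambda_n/n\le p\le1}\big\|\cov_p^*(Z_n^*)-\Sigma_p\big\|&\stp0,\label{eq:var}\\
\sup_{\lambda_n/n\le p\le1}\dbl\big(\law_p^*(Z_n^*),N(0,\Sigma_p)\big)&\stp0.\label{eq:law}
\end{align}
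\item If $\Sigma_0\ne0$, a selector satisfies $\dbl(\law^*_{\wh p}(Z_n^*),\law(Z_n))\stp0$ if and only if
\begin{equation}\label{eq:iff}
n\wh p\stp\infty\qquad\mbox{and}\qquad\Sigma_{\wh p}\stp\Sigma_0 .
\end{equation}
In particular, $\wh p\stp0$ and $n\wh p\stp\infty$ suffice.
\end{enumerate}
\end{theorem}

Consider a single set $C$ with $\mu(C)>0$. Then $\Sigma_p=\mu(C)+2\sum_{h\ge1}(1-p)^h\Gamma_h$ with $\Gamma_h\ge0$. If extremes in $C$ cluster, in the sense that $\Gamma_h>0$ for some $h\ge1$, this function is strictly decreasing. The bootstrap is then consistent {\em if and only if} $\wh p\stp0$ and $n\wh p\stp\infty$. Without clustering, the exact condition is $n\wh p\stp\infty$. Since $E_p^*\wh P_m^*=\wh P_m$ and the limit law is continuous, all conclusions of Theorem 3.1 in \cite{DMC} follow.

We turn to ratios. Let $C=D_k$ with $\mu(C)>0$. Let $\wh\rho$, $\wh\rho^{\,*}$, $\rho_m$ and $\rho$ be the vectors obtained from $\wh P_m$, $\wh P_m^*$, $E\wh P_m$ and $(\mu(D_i))_{i\le k}$ on dividing the first $k-1$ coordinates by the last. Put
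\[
F=\mu(C)^{-1}({\rm Id}_{k-1},\,-\rho),\qquad\Omega_p=F\Sigma_pF' .
\]

\begin{theorem}\label{thm:2}
Under the conditions of Theorem~\ref{thm:1} and $\mu(C)>0$, we have $\kappa(\wh\rho-\rho_m)\std N(0,\Omega_0)$ and, for $\lambda_n$ as there,
\[
\sup_{\lambda_n/n\le p\le1}\dbl\big(\law_p^*(\kappa(\wh\rho^{\,*}-\wh\rho)),N(0,\Omega_p)\big)\stp0 .
\]
If $\Omega_0\ne0$, then $\dbl\big(\law^*_{\wh p}(\kappa(\wh\rho^{\,*}-\wh\rho)),\law(\kappa(\wh\rho-\rho_m))\big)\stp0$ if and only if $n\wh p\stp\infty$ and $\Omega_{\wh p}\stp\Omega_0$.
\end{theorem}

\subsection{Two versions of the bootstrapped sample extremogram}\label{sub:two}
Fix regular sets $A,B$ with $\mu(A)>0$ and a maximal lag $H\ge1$. One can resample the products in \eqref{eq:sext}, or compute \eqref{eq:sext} from the series $X_t^*=X_{\iota(t)}$. With indices modulo $n$, this gives respectively
\begin{align*}
\wh\rho^{\,*}(h)&=\frac{\sum_{t=1}^nI_{\iota(t)}(A)\,I_{\iota(t)+h}(B)}{\sum_{t=1}^nI_{\iota(t)}(A)},\\
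\wh\rho^{\,\circ}(h)&=\frac{\sum_{t=1}^{n-h}I_{\iota(t)}(A)\,I_{\iota(t+h)}(B)}{\sum_{t=1}^nI_{\iota(t)}(A)} .
\end{align*}

As in \cite{DMC}, consider $Y_t=(X_t,\ldots,X_{t+H})$. This sequence is regularly varying and satisfies (W) with $s_n+H$ and $r_n-H$. The sets $\{x_0\in A,x_h\in B\}$, $0\le h\le H$, and $C=\{x_0\in A\}$ are regular for it. From now on $\Omega_p$ refers to these sets. With probability tending to one,
\begin{equation}\label{eq:end}
I_t(A)=0\quad\mbox{for }n-H<t\le n,
\end{equation}
and then $\wh\rho(h)$ and $\wh\rho^{\,*}(h)$ coincide with the corresponding ratio estimators. This proves the next result.

\begin{corollary}\label{cor}
If $(X_t)$ is regularly varying and satisfies {\rm (W)}, all conclusions of Theorem~\ref{thm:2} hold for the vectors with coordinates $\wh\rho(h)$, $\wh\rho^{\,*}(h)$ and $\rho_{A,B:m}(h)$, $0\le h\le H$.
\end{corollary}

The second version behaves differently, because a pair at lag $h$ stays inside one block only with probability $(1-p)^h$. Let $\ov I(B)=n^{-1}\sum_{t=1}^nI_t(B)$ and
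\[
\wt\rho_p(h)=(1-p)^h\,\wh\rho(h)+\big(1-(1-p)^h\big)\,\ov I(B).
\]

\begin{theorem}\label{thm:3}
Let $(X_t)$ be regularly varying and satisfy {\rm (W)}, and let $\wh p\stp0$ and $n\wh p\stp\infty$. Then
\begin{equation}\label{eq:raw}
\dbl\Big(\law^*_{\wh p}\big(\kappa(\wh\rho^{\,\circ}(h)-\wt\rho_{\wh p}(h))_{0\le h\le H}\big),\,N(0,\Omega_0)\Big)\stp0 .
\end{equation}
Suppose also that $\rho_{A,B}(h_0)>0$ for some $1\le h_0\le H$.
\begin{enumerate}
\item Relation \eqref{eq:raw} holds with $\wh\rho(h)$ in place of $\wt\rho_{\wh p}(h)$ if and only if $n\wh p^{\,2}/m\stp0$.
\item If $n\wh p^{\,2}/m\stp\infty$, then $P^*_{\wh p}\big(\kappa(\wh\rho^{\,\circ}(h_0)-\wh\rho(h_0))\le x\big)\stp1$ for every real $x$.
\end{enumerate}
\end{theorem}

Corollary 3.3 of \cite{DMC} is derived for the resampled vectors $Y_t^*$, but its estimator is displayed in terms of $X_t^*$ and $X_{t+h}^*$. By part (2), it must be read as a statement about $\wh\rho^{\,*}$, since it is false for $\wh\rho^{\,\circ}$. A bias of the replicates that shrinks with $p$ was observed empirically in Section 4 of \cite{DMC}. Resampling lagged vectors to avoid effects at block joins goes back to K\"unsch \cite{Kun}, and recentering a block bootstrap at its conditional mean to Lahiri \cite{Lah}.

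\section{Examples}\label{sec:ex}

\subsection{A moving maximum}
Let $(\zeta_t)$ be iid with $P(\zeta_0>x)=1/x$, $x\ge1$. Take $X_t=\max(\zeta_t,\zeta_{t-1}/2)$ and $A=B=(1,\infty)$. This sequence is 1-dependent and satisfies (M) for every $m$, and $\rho_{A,B}(1)=1/3$. The choice $m=\lfloor n^{1/2}\rfloor$, $p=n^{-1/8}$ satisfies \eqref{eq:old}. By Theorem~\ref{thm:3}(2), every fixed quantile of $\kappa(\wh\rho^{\,\circ}(1)-\wh\rho(1))$ tends to $-\infty$, while $\kappa(\wh\rho(1)-\rho_{A,B:m}(1))$ is tight. Hence both the percentile and the basic bootstrap interval have coverage tending to zero. Centering at $\wt\rho_p(1)$ restores consistency.

\subsection{Polynomial mixing rates}
The next result shows that \eqref{eq:W1} gives the right exponent at every polynomial threshold. For comparison, \eqref{eq:old} requires $\nu>2$ when $\alpha_h\asymp h^{-\nu}$.

\begin{proposition}\label{prop:sharp}
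Let $m=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, and put $\nu_\gamma=\min(2,(1-\gamma)/\gamma)$. Consider regularly varying sequences with $\alpha_h=O(h^{-\nu})$ that satisfy \eqref{eq:W2} for every $r_n=o(m)$.
\begin{enumerate}
\item If $\nu>\nu_\gamma$, every such sequence satisfies {\rm (W)}.
\item If $0<\nu<\nu_\gamma$, then \eqref{eq:var} can fail. There is such a sequence, with $\Sigma_p\equiv1$ for the set $(1,\infty)$, and there are $p_n\to0$ with $np_n\to\infty$, such that $\var^*_{p_n}(Z_n^*)\stp\infty$ along $n=2^j$.
\end{enumerate}
\end{proposition}

\section{Further Extensions}\label{sec:further}

\subsection{Empirical thresholds}
In applications the threshold is an order statistic. For the upper tail dependence extremogram (and, by a change of sign, the lower one) this needs no further dependence condition. As in Corollary 3.6 of \cite{Drees}, the target is the conditional probability $\rho(h;u)=P(X_h>u\mid X_0>u)$ at the level actually used.

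\begin{theorem}\label{thm:4}
Let $(X_t)$ be real-valued with a continuous marginal distribution function. Assume \eqref{eq:rv} with $P(X_0>a_m)=1/m$, assume {\rm (W)}, and take $A=B=(1,\infty)$. Let $\wh a$ be the $(\lfloor n/m\rfloor+1)$th largest of $X_1,\ldots,X_n$. Replace $a_m$ by $\wh a$ in $\wh\rho$, $\wh\rho^{\,*}$, $\wh\rho^{\,\circ}$ and $\wt\rho_p$, and replace $\rho_{A,B:m}(h)$ by $\rho(h;\wh a)$. Then Corollary~\ref{cor} and Theorem~\ref{thm:3} remain true, with the same matrices $\Omega_p$.
\end{theorem}

Here $\wh a$ is computed once from the original sample and is kept fixed in the replicates.

\subsection{Other block schemes}
Geometric lengths are not essential. The following result includes the circular block bootstrap with any data-dependent block length $\wh l$ such that $\wh l\stp\infty$ and $\wh l/n\stp0$.

\begin{proposition}\label{prop:other}
Under the conditions of Theorem~\ref{thm:1}, let $\bl=(l_1,\ldots,l_N)$ be data-dependent block lengths with sum $n$, such that $N/n\stp0$ and $\max_il_i/n\stp0$. If only the starting points $K_i$ are drawn at random, then $\dbl(\law^*(Z_n^*\mid\bl),N(0,\Sigma_0))\stp0$.
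\end{proposition}

\section{Appendix: Proofs}

The letter $c$ denotes positive constants that do not depend on $n$, $p$ or a block length. Inequalities are asserted for all large $n$. We write $[x]_K=\max(-K,\min(x,K))$ and $q=1-p$.

\subsection{Sums of tail arrays}
We use the quantile coupling of Rio \cite[Chapter 5]{Rio} and Peligrad \cite{Pel}; see also Dedecker and Prieur \cite{DP}.

\begin{lemma}\label{lem:coup}
Let $(\G_i)_{i\ge0}$ be a filtration. For $i\ge1$ let $V_i$ be $\G_i$-measurable, with $|V_i|\le K$ and $\alpha(\G_{i-1},\sigma(V_i))\le\alpha$. Let $\G_i'$ be generated by $\G_i$ and the first $i$ terms of an independent iid uniform sequence. There are $\G_i'$-measurable $V_i'$, distributed as $V_i$ and independent of $\G'_{i-1}$, with $E|V_i-V_i'|\le4K\alpha$.
\end{lemma}

\begin{proof}
The randomized conditional distribution transform of $V_i$ given $\G_{i-1}$ is uniform and independent of $\G_{i-1}'$. Its image under the conditional quantile function is $V_i$. Let $V_i'$ be its image under the unconditional one. Then
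\[
E|V_i-V_i'|=\int_{-K}^KE\big|P(V_i\le x\mid\G_{i-1})-P(V_i\le x)\big|\,dx\le2K\cdot2\alpha .\qedhere
\]
\end{proof}

Call $f_t=f^{(n)}(X_t,\ldots,X_{t+H})\in\bbr$ a {\em tail array} if $|f_t|\le cJ_t$, where $J_t$ is the indicator of $\{\max_{0\le j\le H}|X_{t+j}|>\epsilon a_m\}$ and $H\ge0$, $\epsilon>0$ are fixed. Linear combinations and products of shifted tail arrays are tail arrays. Replace $s_n,r_n,\alpha_h$ by $s_n+H,r_n-H,\alpha_{h-H}$. Then \eqref{eq:W1} still holds, $\alpha_h$ bounds the mixing coefficients of $(f_t)$, and
\begin{equation}\label{eq:J}
mEJ_0\le c,\qquad\lim_{j\to\infty}\limsup_{n\to\infty}\ m\sum_{h=j}^{r_n}EJ_0J_h=0 .
\end{equation}
Put $\xi_t=(f_t-Ef_0)/\kappa$, $S_t=\xi_1+\cdots+\xi_t$ and
\[
\omega(l)=\max\{|S_t-S_u|:0\le u\le t\le n,\ t-u\le l\}.
\]
Since $nE|\xi_0\xi_h|\le c(mEJ_0J_h+1/m)\le c$ and $r_n=o(m)$,
\begin{equation}\label{eq:short}
\lim_{j\to\infty}\limsup_{n\to\infty}\ n\sum_{h=j}^{r_n}E|\xi_0\xi_h|=0 .
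\end{equation}
We say that the array has {\em limit covariances} $(\gamma_h)$ if $mEf_0f_h\to\gamma_h$ for all $h\in\bbz$. Then $nE\xi_0\xi_h\to\gamma_h$, and $\sum_h|\gamma_h|<\infty$ by \eqref{eq:short}. In that case we write
\[
\sigma^2=\sum_{h\in\bbz}\gamma_h,\qquad\sigma^2[l]=\sum_{|h|<l}(1-|h|/l)\gamma_h ,
\]
so that $\sigma^2[l]\to\sigma^2$ as $l\to\infty$. The next lemma is proved by the classical method of big and small blocks.

\begin{lemma}\label{lem:sum}
Under \eqref{eq:rv} and {\rm (W)}, every tail array has these properties.
\begin{enumerate}
\item[(a)] $E[S_l]_K^2+|E[S_l]_K|\le cKl/n$ for $K\ge1$ and $l\le n$.
\item[(b)] $\omega(n)=O_P(1)$, and $\omega(\delta_nn)\stp0$ whenever $\delta_n\to0$.
\item[(c)] If limit covariances exist, then $S_n\std N(0,\sigma^2)$, and $\sum_{t=1}^{n-h}\xi_t\xi_{t+h}\stp\gamma_h$ for each fixed $h\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
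{\em Block sizes.} Let $\eta=\max(\Delta_n^{1/5},2s_n/r_n,1/\kappa)\to0$ and
\[
b=\max(r_n,\lceil\eta\kappa\rceil),\qquad s=\lceil\eta b\rceil .
\]
Then $s/b\to0$, $b/n\to0$, $s\ge2s_n$ and $s\ge\eta^2\kappa$. Keeping only $s/2\le h\le s$ in \eqref{eq:W1} gives
\[
\Delta_n\ge\frac{n\alpha_s}{2s}\min(s^2/\kappa^2,1)\ge\frac{n\alpha_s}{2s}\,\eta^4 ,
\]
so $\alpha_s=o(s/n)$. If $r_n<h\le b$, then $h\le\kappa$, and therefore
\[
n|E\xi_0\xi_h|\le cm\alpha_h=c\alpha_h\min(m,n/h^2).
\]
With \eqref{eq:W1} and \eqref{eq:short} this gives $\lim_j\limsup_nn\sum_{h=j}^b|E\xi_0\xi_h|=0$. Consequently
\begin{equation}\label{eq:v}
ES_u^2\le cu/n\quad\mbox{for }u\le b,
\end{equation}
and $(n/b)ES_b^2\to\sigma^2$ if limit covariances exist.

{\em A Lindeberg condition.} For $M=\max_{u\le b}|S_u|$ we claim that
\begin{equation}\label{eq:lind}
(n/b)\,E\big[M^2I_{\{M>x\}}\big]\to0,\qquad x>0 .
\end{equation}
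If $b>r_n$, then $M\le cb/\kappa\le c\eta\to0$. If $b=r_n$, then $M\le c(W+1)/\kappa$ with $W=\sum_{t=1}^bJ_t$. For fixed $j$ we have $W^2\le2jW+W_j$, where $W_j$ is the sum of $J_tJ_u$ over $1\le t,u\le b$ with $|t-u|\ge j$. For large $n$, $M>x$ implies $W>4j$ and hence $W^2\le2W_j$. The left side of \eqref{eq:lind} is thus at most $cm\sum_{h=j}^{r_n}EJ_0J_h$, and \eqref{eq:J} proves the claim.

{\em Coupling.} Let $U_1,U_2,\ldots$ be the sums of $\xi_t$ over successive intervals of a common length $u\le b$, at mutual distance at least $s$. Apply Lemma~\ref{lem:coup} to $[U_i]_1$ and center the result. As $EU_i=0$, we obtain iid variables $U_i'$, distributed as $[S_u]_1-E[S_u]_1$, with
\begin{equation}\label{eq:err}
E|U_i-U_i'|\le4\alpha_s+2E\big[M^2I_{\{M>1\}}\big]=o(b/n).
\end{equation}
They have variance at most $cu/n$. By \eqref{eq:lind}, rows of $O(n/b)$ such variables satisfy Lindeberg's condition.

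(a) Split $S_l$ into full blocks of length $b$ and a remainder, and couple the odd and the even blocks separately. By \eqref{eq:v} and \eqref{eq:err}, $S_l=S'+S''$ with $E(S')^2\le cl/n$ and $E|S''|\le cl/n$. The function $\phi(x)=\min(x^2,|x|)$ satisfies $\phi(x+y)\le4x^2+4|y|$, so $E\phi(S_l)\le cl/n$. Now use $ES_l=0$, $[x]_K^2\le K\phi(x)$ and $|x-[x]_K|\le\phi(x)$.

(b) Use the same coupling with $l=n$. By \eqref{eq:lind} and \eqref{eq:err},
\[
\max_{t\le n}\Big|S_t-\sum_{i\le t/b}U_i'\Big|\stp0 .
\]
By Prohorov's invariance principle \cite{Pro}, the partial sum process of a centered row-wise iid Lindeberg array with convergent total variance converges to a multiple of Brownian motion. Applying it along subsequences to the odd and to the even terms gives (b).

(c) Alternate intervals of lengths $b$ and $s$; the piece left over is negligible by (b). By \eqref{eq:err}, each of the two families of block sums may be replaced by its iid version. The short blocks have total variance $O(s/b)\to0$. The long ones have total variance tending to $\sigma^2$, since \eqref{eq:lind} gives $\var([S_b]_1)=ES_b^2+o(b/n)$. Lindeberg's theorem yields the first assertion. Finally, (b) applied to the tail array $(f_tf_{t+h})$ gives
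\[
\kappa^{-2}\sum_{t=1}^{n-h}f_tf_{t+h}=(1-h/n)\,mEf_0f_h+O_P(1/\kappa),
\]
and centering the factors changes the left side by $O_P(1/m)$.
\end{proof}

\subsection{Block variances at all lengths}
For numbers $x_1,\ldots,x_n$ with mean $\ov x$, extended periodically, put
\[
Q(l;x)=\frac1{l\kappa^2}\sum_{t=1}^n\Big(\sum_{i=1}^l(x_{t+i}-\ov x)\Big)^2 .
\]
For vectors the square is an outer product. The next lemma is the main step.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:rv} and {\rm (W)}. For every tail array with limit covariances and every $\delta_n\to0$,
\[
\max_{1\le l\le\delta_nn}\big|Q(l;f)-\sigma^2[l]\big|\stp0 .
\]
\end{lemma}

\begin{proof}
We may assume $\delta_nn\to\infty$. For $t\in\bbz$ let $T_{t,l}$ be the sum of $\xi_u$ over $u\in(t,t+l]\cap[1,n]$. Let $\wh\gamma(h)=\sum_{t=1}^{n-|h|}\xi_t\xi_{t+|h|}$ and
\begin{equation}\label{eq:R}
R_j(l)=\frac1l\sum_{t\in\bbz}T_{t,l}\,T_{t+jl,l}=\sum_{|h|<l}(1-|h|/l)\,\wh\gamma(jl+h).
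\end{equation}
By Lemma~\ref{lem:sum}(c), $R_0(l)\stp\sigma^2[l]$ for each fixed $l$. We first make this uniform in $l$.

{\em Step 1: doubling.} From $T_{t,2l}=T_{t,l}+T_{t+l,l}$ we get
\[
R_0(2l)=R_0(l)+R_1(l),\qquad R_1(2l)=\tfrac12R_1(l)+R_2(l)+\tfrac12R_3(l).
\]
For an integer $L\ge1$ let $\mathcal D_L=\{2^iL:i\ge0\}\cap[1,\delta_nn]$. Take absolute values in the second identity, sum over $l$, and move the term with the factor $\frac12R_1$ to the left. Together with the first identity this gives
\begin{equation}\label{eq:tele}
\begin{split}
\max_{l\in\mathcal D_L}|R_0(l)-R_0(L)|&\le\sum_{l\in\mathcal D_L}|R_1(l)|\\
&\le2|R_1(L)|+2\sum_{l\in\mathcal D_L}\big(|R_2(l)|+|R_3(l)|\big).
\end{split}
\end{equation}

{\em Step 2: separated blocks.} We show that for $j=2,3$ and $x>0$,
\begin{equation}\label{eq:sep}
\lim_{L\to\infty}\limsup_{n\to\infty}P\Big(\sum_{l\in\mathcal D_L}|R_j(l)|>x\Big)=0 .
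\end{equation}
By \eqref{eq:R}, $E|R_j(l)|\le n\sum_{l<h<4l}E|\xi_0\xi_h|$. Each $h$ lies in at most two of these ranges. The terms with $l\le r_n/4$ therefore have total expectation at most $2n\sum_{h=L}^{r_n}E|\xi_0\xi_h|$, which is controlled by \eqref{eq:short}.

Let $r_n/4<l\le\delta_nn$ and $K\ge1$. On the event $\{\omega(n)\le K\}$, every $T_{t,l}$ equals $[T_{t,l}]_K$. Split the first sum in \eqref{eq:R} into the $2l$ residue classes of $t$ modulo $2l$. A class has at most $2n/l$ members $t_i=t_0+2il$ with $-l<t_i<n$, and its other members contribute zero. Put
\[
U_i=[T_{t_i,l}]_K,\qquad V_i=[T_{t_i+jl,l}]_K,\qquad\G_i=\sigma\big(f_u:u\le t_i+(j+1)l\big).
\]
Then $V_i$ is $\G_i$-measurable and $\alpha(\G_{i-1},\sigma(V_i))\le\alpha_l$. Since $j\ge2$, $U_i$ is $\G_{i-1}$-measurable. Both variables are bounded by $\min(K,cl/\kappa)$. With $V_i'$ from Lemma~\ref{lem:coup}, write
\[
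\sum_iU_iV_i=\sum_iU_i(V_i-V_i')+\sum_iU_i(V_i'-EV_i)+\sum_iU_i\,EV_i .
\]
The first sum on the right has $L^1$ norm at most $c(n/l)\min(K,cl/\kappa)^2\alpha_l$. The second is a martingale with variance $\sum_iEU_i^2\,\var(V_i)\le c_Kl/n$, by Lemma~\ref{lem:sum}(a). By the same lemma, the third has $L^1$ norm at most $c_K(n/l)(l/n)^{3/2}$. Adding over the classes and dividing by $l$, we obtain
\begin{equation}\label{eq:scale}
E\big[|R_j(l)|\,I_{\{\omega(n)\le K\}}\big]\le c_K\Big((l/n)^{1/2}+l\alpha_l\min(m,n/l^2)\Big).
\end{equation}
By monotonicity,
\[
l\alpha_l\min(m,n/l^2)\le2\sum_{l/2<h\le l}\alpha_h\min(m,n/h^2).
\]
These ranges of $h$ are disjoint for $l\in\mathcal D_L$, and they lie above $r_n/8\ge s_n$. So the bounds \eqref{eq:scale} add up to at most $c_K(\delta_n^{1/2}+\Delta_n)\to0$. Since $\omega(n)=O_P(1)$ and $K$ is arbitrary, \eqref{eq:sep} follows.

{\em Step 3: all lengths.} Fix an integer $w\ge1$ and use \eqref{eq:tele} with $L=2^iw$. We have $R_0(L)\stp\sigma^2[L]$ and $R_1(L)\stp\sigma^2[2L]-\sigma^2[L]$. These limits tend to $\sigma^2$ and $0$ as $i\to\infty$. Only finitely many members of $\mathcal D_w$ lie below $L$. Letting $n\to\infty$ and then $i\to\infty$, we conclude from \eqref{eq:sep} that
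\begin{equation}\label{eq:grid}
\max_{l\in\mathcal D_w}|R_0(l)-\sigma^2[l]|\stp0 .
\end{equation}
In particular $\Lambda=\max_{l\in\mathcal D_1}R_0(l)=O_P(1)$.

The number $\psi(l)=(lR_0(l))^{1/2}$ is the $\ell^2(\bbz)$ norm of $(T_{t,l})_t$. With $\psi(0)=0$, the triangle inequality gives $|\psi(l+l')-\psi(l)|\le\psi(l')$. Fix an integer $v\ge1$. Any $l\in[2^v,\delta_nn]$ can be written as $l=2^iw+l'$ with $2^v\le w<2^{v+1}$ and $0\le l'<2^i$. The binary expansion of $l'$ gives
\[
\psi(l')\le\sum_{u<i}\psi(2^u)\le3(2^i\Lambda)^{1/2}\le3(2^{-v}\Lambda l)^{1/2}.
\]
Hence
\[
\big|R_0(l)^{1/2}-(2^iw/l)^{1/2}R_0(2^iw)^{1/2}\big|\le3(2^{-v}\Lambda)^{1/2},
\]
where $1-2^{-v}\le2^iw/l\le1$. Both $l$ and $2^iw$ are at least $2^v$, so $\sigma^2[l]$ and $\sigma^2[2^iw]$ are uniformly close to $\sigma^2$ when $v$ is large. Apply \eqref{eq:grid} to all $w<2^{v+1}$ and then let $v\to\infty$. This proves $\max_{l\le\delta_nn}|R_0(l)-\sigma^2[l]|\stp0$.

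{\em Step 4: wrapping and centering.} For $0\le t\le n-l$, the periodic sum of $\xi$ over $(t,t+l]$ is $T_{t,l}$. For $n-l<t<n$ it is $T_{t,l}+T_{t-n,l}$. Therefore
\[
Q(l;f)=R_0(l)+\frac2l\sum_{n-l<t<n}T_{t,l}T_{t-n,l}-\frac lnS_n^2 .
\]
For $l\le\delta_nn$ the last two terms are bounded in absolute value by $2\omega(\delta_nn)^2$ and $\delta_n\omega(n)^2$. Both tend to zero in probability by Lemma~\ref{lem:sum}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1} and Proposition~\ref{prop:other}}
For $z\in\bbr^k$, $(z'I_t)$ is a tail array with limit covariances $z'\Gamma_hz$. Lemma~\ref{lem:sum}(c) and the Cram\'er--Wold device give the limit of $Z_n$. Put $\Sigma[l]=\sum_{|h|<l}(1-|h|/l)\Gamma_h$. By Lemma~\ref{lem:key} and polarization, for any $\delta_n\to0$,
\[
e_n=\max_{l\le\delta_nn}\|Q(l;I)-\Sigma[l]\|\stp0 .
\]
In this subsection $\omega$ refers to the vector-valued partial sums.

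{\em Given block lengths.} As in \cite{Cal}, we condition on $\bl$ as well as on the data. Then $Z_n^*$ is a sum of $N$ independent centered vectors with covariance matrices $(l_i/n)Q(l_i;I)$. The $i$th vector is bounded by $2\omega(l_i)+(l_i/n)\omega(n)$. Write
\[
V(\bl)=\sum_i\frac{l_i}nQ(l_i;I),\qquad\Sigma(\bl)=\sum_i\frac{l_i}n\Sigma[l_i]=\sum_{h\in\bbz}\pi_h(\bl)\Gamma_h,
\]
where $\pi_h(\bl)=n^{-1}\sum_i(l_i-|h|)_+$. If $N'$ is the number of blocks longer than $\delta_nn$, then
\begin{equation}\label{eq:V}
\|V(\bl)-\Sigma(\bl)\|\le e_n+c\,N'(1+\omega(n)^2).
\end{equation}

A sum $S$ of independent centered vectors, each bounded by $w$, with total covariance matrix $V$ satisfies
\[
\dbl(\law(S),N(0,V))\le c\,(w\,{\rm tr}V)^{1/3}.
\]
To see this, convolve a test function with the $N(0,x^2{\rm Id})$ density. This changes it by at most $cx$ and bounds its third derivatives by $cx^{-2}$. Lindeberg's replacement argument then gives the bound $c(x+x^{-2}w\,{\rm tr}V)$, which we optimize in $x$. Moreover,
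\[
\dbl(N(0,V_1),N(0,V_2))\le c\|V_1^{1/2}-V_2^{1/2}\|\le c\|V_1-V_2\|^{1/2}.
\]
Combining these bounds with \eqref{eq:V} and Lemma~\ref{lem:sum}(b), we get
\begin{equation}\label{eq:part}
\max_{\bl:\ \max_il_i\le\delta_nn}\dbl\big(\law^*(Z_n^*\mid\bl),N(0,\Sigma(\bl))\big)\stp0 .
\end{equation}
Proposition~\ref{prop:other} follows, since $0\le1-\pi_h(\bl)\le|h|N/n$ and $\delta_n$ may tend to zero arbitrarily slowly.

{\em Geometric block lengths.} Take $\delta_n=\lambda_n^{-1/2}$. For $np\ge\lambda_n$ we have $\delta_nnp\ge(np)^{1/2}$. Summing over the possible starting points of a block gives
\begin{equation}\label{eq:long}
E_p^*N'\le(1+np)\,q^{\lfloor\delta_nn\rfloor}\le\sup_{x\ge\lambda_n}(1+x)\,e^{1-\sqrt x}\to0 .
\end{equation}
For fixed $h\ge1$, $n\pi_h(\bl)$ counts the $t\le n-h$ with no cut between $t$ and $t+h$. It has mean $(n-h)q^h$ and variance at most $2hn$. By dominated convergence,
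\begin{equation}\label{eq:pi}
\sup_{0<p\le1}E_p^*\|\Sigma(\bl)-\Sigma_p\|\to0 .
\end{equation}
Since $\cov_p^*(Z_n^*)=E_p^*V(\bl)$, relations \eqref{eq:V}, \eqref{eq:long} and \eqref{eq:pi} prove \eqref{eq:var}. Since $\dbl$ is bounded and convex under mixtures, \eqref{eq:part}--\eqref{eq:pi} prove \eqref{eq:law}.

{\em Selectors.} If $n\wh p\stp\infty$, there are $\lambda_n\to\infty$ with $P(n\wh p\ge\lambda_n)\to1$. By \eqref{eq:law}, consistency is then equivalent to $\Sigma_{\wh p}\stp\Sigma_0$. It remains to show that consistency forces $n\wh p\stp\infty$. If there is no cut, the replicate is a rotation of the sample, so
\[
P^*_{\wh p}(Z_n^*=0)\ge(1-\wh p)^{n-1}.
\]
The law $N(0,\Sigma_0)$ has no atom at zero, so consistency implies that the left side tends to zero in probability. On $\{n\wh p\le K\}$ the right side is at least $(1-K/n)^{n-1}\to e^{-K}$. Hence $P(n\wh p\le K)\to0$ for every $K$.\qed

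\subsection{Proof of Theorem~\ref{thm:2}}
When the denominators are positive, for $i<k$,
\begin{equation}\label{eq:lin}
\begin{split}
\kappa(\wh\rho_i-\rho_{m,i})&=\frac{Z_{n,i}-\rho_{m,i}Z_{n,k}}{\wh P_{m,k}},\\
\kappa(\wh\rho^{\,*}_i-\wh\rho_i)&=\frac{Z^*_{n,i}-\wh\rho_iZ^*_{n,k}}{\wh P_{m,k}+Z^*_{n,k}/\kappa}.
\end{split}
\end{equation}
We have $\rho_m\to\rho$, $\wh\rho\stp\rho$ and $\wh P_{m,k}\stp\mu(C)$. By \eqref{eq:law}, the laws $\law_p^*(Z_n^*)$, $p\ge\lambda_n/n$, are uniformly tight in probability. The vectors in \eqref{eq:lin} therefore differ from $FZ_n$ and $FZ_n^*$ by negligible terms, uniformly in these $p$. The limit relations follow from Theorem~\ref{thm:1}. The statement on selectors follows as before, because a rotation of the sample gives $\wh\rho^{\,*}=\wh\rho$.\qed

\subsection{Proof of Theorem~\ref{thm:3}}
We condition on data satisfying \eqref{eq:end} and write $p=\wh p$. Put
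\[
\beta(h)=\wh\rho(h)-\wt\rho_p(h)=(1-q^h)(\wh\rho(h)-\ov I(B)),
\]
so that $|\beta(h)|\le hp$. The two bootstrap versions agree at lag $0$, so fix $1\le h\le H$. Let $T^*$ and $T^\circ$ be their numerators and $D^*$ their common denominator.

Let $\mathcal T$ be the set of $t\le n-h$ such that $t$ and $t+h$ lie in different blocks. Up to an error of at most $h$,
\[
T^\circ-T^*=\sum_{t\in\mathcal T}G_t,\qquad G_t=I_{\iota(t)}(A)\big(I_{\iota(t+h)}(B)-I_{\iota(t)+h}(B)\big).
\]
Given $\bl$, and for $t\in\mathcal T$, the indices $\iota(t)$ and $\iota(t+h)$ are independent and uniform. Thus
\[
E^*(G_t\mid\bl)=-\ov I(A)(\wh\rho(h)-\ov I(B)),\qquad E^*(G_t^2\mid\bl)\le\ov I(A).
\]
Each of these $G_t$ depends on two of the $K_i$, and each $K_i$ enters at most $2h$ of them. The conditional variance of their sum is therefore at most $4h\,\#\mathcal T\,\ov I(A)$. Also, $\#\mathcal T$ is a sum of $(h-1)$-dependent indicators, with mean $(n-h)(1-q^h)\le nhp$ and variance at most $2nh^2p$. It follows that
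\[
E_p^*\big(T^\circ-T^*+n\ov I(A)\beta(h)\big)^2\le c\,\big(np\,\ov I(A)+1\big).
\]
Now write
\begin{multline*}
\kappa\big(\wh\rho^{\,\circ}(h)-\wh\rho^{\,*}(h)+\beta(h)\big)\\
=\kappa\,\frac{T^\circ-T^*+n\ov I(A)\beta(h)}{D^*}+\beta(h)\,\kappa\,\frac{D^*-n\ov I(A)}{D^*}.
\end{multline*}
By Theorem~\ref{thm:1}, $n\ov I(A)/\kappa^2\stp\mu(A)>0$, and $(D^*-n\ov I(A))/\kappa$ is conditionally tight in probability. The two terms on the right are thus of order $p^{1/2}+1/\kappa$ and $p$. Hence $\kappa(\wh\rho^{\,\circ}-\wt\rho_p)$ and $\kappa(\wh\rho^{\,*}-\wh\rho)$ are asymptotically equivalent, and Corollary~\ref{cor} gives \eqref{eq:raw}.

Centering at $\wh\rho$ instead translates the law in \eqref{eq:raw} by $-\kappa(\beta(h))_{h\le H}$. The limit is unchanged if and only if this vector tends to zero in probability. Parts (1) and (2) follow from $|\beta(h)|\le H\wh p$ and $\beta(h_0)/\wh p\stp h_0\,\rho_{A,B}(h_0)>0$.\qed

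\subsection{Proof of Proposition~\ref{prop:sharp}}
(1) Take $s_n=\lceil m^{1-\eta}\rceil$ and $r_n=\lceil m^{1-\eta/2}\rceil$. If $\nu>2$, use $\Delta_n\le cms_n^{1-\nu}$. If $\nu>(1-\gamma)/\gamma$, use $\Delta_n\le cns_n^{-1-\nu}$. In either case the bound tends to zero for small $\eta>0$.

(2) Choose $\eta>0$ with $(1+\eta)\nu<2$ and $(1+\eta)(1+\nu)\gamma<1$. For all $j$ with $2^{j\gamma}\ge2$ put
\[
M_j=\lfloor2^{j\gamma}\rfloor,\qquad h_j=\lceil M_j^{1+\eta}\rceil,\qquad g_j=\lceil M_jh_j^{-\nu/2}\rceil .
\]
Then $g_j\le M_j\le h_j$, $g_j\to\infty$ and $g_j/M_j\to0$. Let $\zeta_t$ be as in Section~\ref{sec:ex}, and let $\varepsilon_{j,t}$ be Bernoulli with success probability $h_j^{-1-\nu}$, all these variables being independent. Define
\[
X_t=\max\Big(\zeta_t,\ \sup_j\ \max_{0\le i\le h_j/g_j}2M_j\,\varepsilon_{j,t-ig_j}\Big).
\]

{\em Regular variation.} The success probabilities of the variables of level $j$ that enter $X_0$ add up to at most $2h_j^{-\nu}/g_j\le2h_j^{-\nu/2}/M_j$. The sum of these bounds over $2M_j>x$ is $o(1/x)$. So $X_t$ is finite, and \eqref{eq:rv} holds with $a_m=m$ and the limit measures of $(\zeta_t)$. In particular $\Sigma_p\equiv1$.

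{\em Mixing.} The sequences $(X_t)_{t\le0}$ and $(X_t)_{t\ge h}$ can share only the variables $\varepsilon_{j,t}$ with $h-h_j\le t\le0$. Setting these to zero in the second sequence makes it independent of the first, and changes it with probability at most $\sum_{j:h_j\ge h}h_j^{-\nu}\le ch^{-\nu}$. Thus $\alpha_h=O(h^{-\nu})$.

{\em Condition \eqref{eq:W2}.} Exceedances of $\epsilon m$ at times $0$ and $h\ge1$ caused by two different underlying variables have probability at most $c/m^2$. A common cause of level $j$ requires that $2M_j>\epsilon m$ and that $g_j$ divides $h$. It has probability at most $2h_j^{-\nu}/g_j$. The sum of all these probabilities over $1\le h\le r_n$ is at most
\[
\frac{cr_n}{m^2}+2r_n\sum_{j:\,2M_j>\epsilon m}\frac{h_j^{-\nu}}{g_j^2}\le\frac{cr_n}{m^2}=o(1/m).
\]

{\em The bootstrap variance.} Let $p_n=1/\lceil m^{1+\eta}\rceil$, so that $p_n\to0$ and $np_n\to\infty$. Take $n=2^j$, and write $h=h_j=1/p_n$ and $g=g_j$; note that $m=M_j$. The intervals $(2ih,2ih+h]$, $0\le i<\lfloor n/(2h)\rfloor$, contain a success of level $j$ independently, each with probability asymptotic to $h^{-\nu}$. Since $nh^{-1-\nu}\to\infty$, at least $cnh^{-1-\nu}$ of them do so with probability tending to one.

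Select one success time $u$ in each such interval. The stretches $[u,u+h]$ are disjoint subsets of $[1,n]$. For $h/4\le l\le h/2$, each stretch contains at least $h/2$ windows of length $l$, and each of these contains at least $l/(2g)$ exceedances of $m$. The sample mean of the indicators is $O_P(1/m)=o_P(1/g)$. Hence, with probability tending to one, for all these $l$,
\[
Q(l;I)\ge c\,\frac m{ln}\cdot nh^{-1-\nu}\cdot h\cdot\frac{l^2}{g^2}\ge c\,\frac hm .
\]
The expected number of bootstrap blocks with length in $[h/4,h/2]$ is at least $cn/h$. On the same event, therefore, $\var^*_{p_n}(Z_n^*)=E^*_{p_n}V(\bl)\ge ch/m\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:4}}
We use a monotonicity argument of the kind familiar from sample quantiles; cf.\ Ghosh \cite{Gho}. For real $v$ and large $n$ choose $u(v)$ with
\[
mP(X_0>u(v))=1+v/\kappa,\qquad u(0)=a_m .
\]
Then $u(v)$ decreases in $v$, and $u(v)\ge a_m/2$ eventually, by regular variation. For $0\le h\le H$ put
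\[
f_t(u)=I_{\{X_t>u,\,X_{t+h}>u\}},\qquad Z_h(u)=\kappa^{-1}\sum_{t=1}^n\big(f_t(u)-Ef_0(u)\big).
\]
For $v\le v'$,
\begin{equation}\label{eq:shell}
0\le Ef_0(u(v'))-Ef_0(u(v))\le\frac{2(v'-v)}{m\kappa}.
\end{equation}
Thus the indicators $f_t(u(v'))-f_t(u(v))$ form a tail array whose limit covariances all vanish.

{\em The estimator.} By Lemma~\ref{lem:sum}(c), $Z_h(u(v))-Z_h(a_m)\stp0$ for each $v$. By monotonicity and \eqref{eq:shell}, for $u(v')\le u\le u(v)$,
\[
Z_h(u(v))-2(v'-v)\le Z_h(u)\le Z_h(u(v'))+2(v'-v).
\]
Using finite grids of arbitrarily small mesh, we get for every $K>0$
\[
\sup_{u(K)\le u\le u(-K)}|Z_h(u)-Z_h(a_m)|\stp0 .
\]
The number of observations above $u(\pm K)$ is $\kappa^2\pm K\kappa+\kappa Z_0(a_m)+o_P(\kappa)$. Since $Z_0(a_m)$ is tight, the event $\mathcal E_K=\{u(K)\le\wh a\le u(-K)\}$ satisfies
\[
\lim_{K\to\infty}\liminf_{n\to\infty}P(\mathcal E_K)=1 .
\]
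Hence $Z_h(\wh a)-Z_h(a_m)\stp0$. By \eqref{eq:shell}, the value of $mEf_0(u)$ at $u=\wh a$ tends to $\rho_{A,B}(h)$ in probability.

{\em The replicates.} Let $x_t=f_t(\wh a)-f_t(a_m)$ and $g_t=f_t(u(K))-f_t(u(-K))$. On $\mathcal E_K$ we have $|x_t|\le g_t$. With periodic indices, it follows that
\[
Q(l;x)\le\frac1{l\kappa^2}\sum_{t=1}^n\Big(\sum_{i=1}^lg_{t+i}\Big)^2=Q(l;g)+\frac ln\Big(\kappa^{-1}\sum_{t=1}^ng_t\Big)^2 .
\]
By \eqref{eq:shell}, $\kappa^{-1}\sum_tg_t$ has expectation at most $4K$. Applying Lemma~\ref{lem:key} to $(g_t)$ and letting $K\to\infty$, we get $\max_{l\le\delta_nn}Q(l;x)\stp0$.

Given any $\bl$ with $\max_il_i\le\delta_nn$, this maximum bounds the conditional second moment of $\kappa^{-1}\sum_t(x_{\iota(t)}-\ov x)$. That sum is the change in the corresponding coordinate of $Z_n^*$ when $a_m$ is replaced by $\wh a$. In view of \eqref{eq:long}, relation \eqref{eq:law} therefore holds at the threshold $\wh a$. So does \eqref{eq:end} with probability tending to one, because $P(\wh a\ge a_m/2)\to1$. Apart from computations with the data held fixed, the proofs of Theorems~\ref{thm:2} and~\ref{thm:3} use only these facts and the limits just obtained for the estimator. They apply without change.\qed

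\end{document}
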